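# Certifying Solutions of Constrained Simulation Optimization with Fewer Runs than Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual methods for constrained simulation optimization (CSO) are judged by the norm of a projected gradient of the Lagrangian. This norm must itself be estimated by simulation. The usual approach first estimates the gradient, which takes order $d\varepsilon^{-2}$ runs for accuracy $\varepsilon$ in dimension $d$. We show that $O(\varepsilon^{-2}\log^3 d)$ runs suffice when the decision space is a box, common random numbers are available, and the candidate solution comes with a multiplier. Each of the three conditions is needed. Up to logarithmic factors, the optimal number of runs is $d^2\varepsilon^{-4}$ without common random numbers, $d\varepsilon^{-2}$ on a box cut by $d$ half-spaces, and $m\varepsilon^{-2}$ when the multipliers of $m\le d$ constraints are withheld. The lower bounds hold for all adaptive randomized procedures, even those that only separate exact Karush-Kuhn-Tucker (KKT) points from points with residual at least $3\varepsilon$.

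## 1 Introduction

Many stochastic systems are tuned by solving the CSO problem

$$
\min_{x\in\mathcal X}\ h_0(x)=\mathbb E[h_0(x;\xi)]\quad\text{s.t.}\quad h_j(x)=\mathbb E[h_j(x;\xi)]\le 0,\quad j=1,\dots,m, \tag{1}
$$

where $\mathcal X\subset\mathbb R^d$ is a known convex set and the performance measures are observed only through simulation. Jin, Gao and Lam (2026) solve (1) by min-max gradient search (MGS), which combines descent-ascent steps with finite differences under common random numbers (CRNs). They measure the quality of a primal-dual pair by the norm of a projected gradient $\mathfrak g(x,y)$.

Their guarantee concerns the best iterate and does not identify it. A user who wants to stop the search, or to check its answer, has to estimate $\|\mathfrak g(x,y)\|$. In their queuing experiment the estimate levels off above zero, which they attribute to simulation error. We ask: *how many runs does it take to measure the stationarity of a given solution?*

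One might expect the answer to be at least proportional to $d$. On a box, the projection treats each partial derivative according to its sign and size, and a run reveals only one noisy combination of these derivatives. This expectation turns out to be wrong.

**Our Contributions.** We determine the number of runs up to logarithmic factors in five settings. In the table, $\Lambda$ bounds the sample gradients, $L$ is the smoothness constant, and $\bar\sigma^2$ bounds the output variance.

| Randomness | Set $\mathcal X$ | Multiplier | Runs |
|---|---|---|---|
| CRNs | box | supplied | $\tilde\Theta(\Lambda^2\varepsilon^{-2})$ |
| CRNs | product of sets of dimension $\le b$ | supplied | $\tilde\Theta(b\Lambda^2\varepsilon^{-2})$ |
| CRNs | box cut by $d$ half-spaces | supplied | $\tilde\Theta(d\Lambda^2\varepsilon^{-2})$ |
| CRNs | box | withheld, $1\le m\le d$ | $\tilde\Theta(m\Lambda^2\varepsilon^{-2})$ |
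| independent | box | supplied | $\tilde\Theta(d^2L^2\bar\sigma^2\varepsilon^{-4})$ |

The first row has the three features of the experiments of Jin et al. It is attained by a *nested halving estimator* (NHE), which perturbs smaller and smaller random subsets of the variables. The fourth row shows that the dual iterate of a method such as MGS has value beyond the search: it makes the solution cheaper to check by a factor of nearly $m$.

**Related Work.** Higle and Sen (1991) and Shapiro and Homem-de-Mello (1998) test optimality conditions using sampled derivatives. For black-box simulation, the closest work is by Bettonvil et al. (2009) and Angün and Kleijnen (2012), whose KKT tests estimate the full gradients of the responses. Ghadimi and Lan (2013) select among candidate solutions by averaging Gaussian finite differences, with a sample size of order $d\varepsilon^{-2}$. We know of no earlier bound sublinear in $d$ for the projected gradient, and of no matching lower bounds.

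Without a projection, the task is to estimate or detect a Euclidean norm, for which a few random directions suffice (Alon et al., 1999; Arias-Castro, 2012). Barman et al. (2018) test sparsity from a few exact linear measurements. Our estimator borrows nested subsampling from streaming algorithms for separable sums (Indyk and Woodruff, 2005; Andoni et al., 2011; Braverman and Ostrovsky, 2013), and its telescoping form is that of multilevel Monte Carlo (Giles, 2008). We adapt these ideas to simulation noise and obtain additive accuracy at the rate $\varepsilon^{-2}$.

Our lower bounds use priors with matching moments, a standard device in statistics (Juditsky and Nemirovski, 2002; Cai and Low, 2011; Wu and Yang, 2019). Under CRNs this device alone fails, because a procedure can spend its whole budget on a few coordinates. The main new step is a construction that prevents this by hiding those coordinates behind a random sparse mask.

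Section 2 sets up the problem and describes NHE. Section 3 proves the upper and lower bounds, and Section 4 concludes.

## 2 Methodology

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal P_{\mathcal Z}$ for the projection onto $\mathcal Z$. A vector $u$ has positive and negative parts $u_+,u_-\ge0$, and $u_A$ is its restriction to an index set $A$. Total variation distance is denoted by $\mathrm{TV}$ and mutual information by $I(\cdot\,;\cdot)$.

### 2.1 Problem Formulation and Assumptions

Let $H=(h_1,\dots,h_m)$, let $\mathcal Y=[0,\bar y]\subset\mathbb R^m$, and let $h(x,y;\xi)=h_0(x;\xi)+\langle y,H(x;\xi)\rangle$, with mean $h(x,y)$. For fixed $\gamma,\lambda>0$, the stationarity measure of Jin et al. is $\|\mathfrak g(x,y)\|$, where $\mathfrak g=(\mathfrak g_x,\mathfrak g_y)$ and

$$
\mathfrak g_x=\frac{x-\mathcal P_{\mathcal X}[x-\gamma\nabla_xh(x,y)]}{\gamma},\qquad
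\mathfrak g_y=\frac{y-\mathcal P_{\mathcal Y}[y+\lambda H(x)]}{\lambda}.
$$

If no multiplier is supplied, the quantity of interest is $G_*(x)=\min_{y\in\mathcal Y}\|\mathfrak g(x,y)\|$.

**Assumption 1.** $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_K$, where each factor is compact and convex and involves at most $b$ coordinates.

A box has $b=1$ and $K=d$. Every compact convex set qualifies with $b=d$ and $K=1$.

**Assumption 2.** On $\mathcal X\times\mathcal Y$, we have $\mathbb E\|\nabla_xh(x,y;\xi)\|^2\le\Lambda^2$ and $\mathbb E\|H(x;\xi)-H(x)\|^2\le\Lambda^2$.

**Assumption 3.** For every $y\in\mathcal Y$ and $\xi$, the gradient $\nabla_xh(\cdot,y;\xi)$ exists and is $L$-Lipschitz on $\mathbb R^d$.

Assumptions 2 and 3 follow from those of Jin et al. They allow us to exchange gradients and expectations.

A *run* at a point $x'\in\mathbb R^d$ with seed $\xi$ returns $h_0(x';\xi)$ and $H(x';\xi)$. Seeds are independent and are not observed. With CRNs, a procedure may reuse any earlier seed. With independent randomness, every run has a new seed. Procedures may be adaptive and randomized, and they know $\mathcal X$, $\mathcal Y$ and all constants.

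**Definition 1.** A procedure is *$\varepsilon$-accurate* for a quantity if, on every instance satisfying the assumptions, its output is within $\varepsilon$ of that quantity with probability at least $3/4$.

The median of $O(\log(1/\delta))$ repetitions raises the confidence to $1-\delta$. Our $\varepsilon$ refers to the norm, whereas the tolerance of Jin et al. refers to its square.

### 2.2 Finite Differences on a Subset of the Variables

Fix $(x,y)$, and write $g(\xi)=\nabla_xh(x,y;\xi)$ and $g=\mathbb E g(\xi)$. A subscript $k$ denotes the block of coordinates belonging to $\mathcal X_k$. Define

$$
\varphi_k(v)=\gamma^{-1}\|x_k-\mathcal P_{\mathcal X_k}[x_k-\gamma v]\|,\qquad a_k=\varphi_k(g_k).
$$

Each $\varphi_k$ is known and 1-Lipschitz, and $\|\mathfrak g_x\|^2=\sum_ka_k^2$.

For a set $S$ of blocks, put $V(S)=\sum_{k\in S}\mathbb E\|g_k(\xi)\|^2$. Let $z$ have independent uniform signs on the blocks in $S$ and zeros elsewhere. Two runs with a common seed give

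$$
\frac{h(x+rz,y;\xi)-h(x,y;\xi)}{r}\,z. \tag{2}
$$

Given a tolerance $t>0$, form an odd number $R$ of independent averages $\bar g^1,\dots,\bar g^R$, each of $q$ independent copies of (2). For $k\in S$, set

$$
\hat a_k=\Big[\operatorname{median}_{i\le R}\varphi_k(\bar g^i_k)-t\Big]_+ . \tag{3}
$$

**Lemma 1.** *If $q\ge16bV(S)/t^2$ and $r\le t/(2Ld\sqrt b)$, then each $k\in S$ satisfies, with probability at least $1-e^{-R/8}$,*

$$
0\le a_k^2-\hat a_k^2\le4ta_k. \tag{4}
$$

*Proof.* Block $k$ of (2) equals $\langle g(\xi),z\rangle z_k$ plus a remainder of norm at most $Lrd\sqrt b/2\le t/4$. The first term has mean $g_k$ and second moment at most $bV(S)$. Hence $\mathbb E\|\bar g_k^i-g_k\|^2\le t^2/4$, and $|\varphi_k(\bar g_k^i)-a_k|\le t$ with probability at least $3/4$. By Hoeffding's inequality, the median has this accuracy with probability at least $1-e^{-R/8}$. In that case $[a_k-2t]_+\le\hat a_k\le a_k$, which gives (4). $\square$

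Subtracting $t$ in (3) makes the error proportional to $a_k$. Blocks that are already stationary then contribute no error, however many there are.

### 2.3 The Nested Halving Estimator

Under CRNs, the variance of a block of (2) is governed by $V(S)$. Discarding a random half of the blocks therefore halves the variance bound for the remaining ones, on average. NHE uses each halving to correct the previous estimate.

**Algorithm 1: Nested halving estimator (NHE)**

1. **Input:** the pair $(x,y)$ and parameters $J,R,q,q_0,\tau,r$.
2. Set $S_0=\{1,\dots,K\}$ and $\hat a_{k,-1}=0$ for all $k$.
3. For $\ell=0,\dots,J-1$:
   - Compute $\hat a_{k,\ell}$ for $k\in S_\ell$ from (3), with $S=S_\ell$ and $t=\tau_\ell:=\tau2^{-\ell/2}$.
   - Form $S_{\ell+1}$ by keeping each element of $S_\ell$ independently with probability $1/2$.
4. Set $\hat F=\sum_{\ell=0}^{J-1}2^\ell\sum_{k\in S_\ell}(\hat a_{k,\ell}^2-\hat a_{k,\ell-1}^2)$.
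5. Average $q_0$ independent observations of $H(x;\xi)$. Let $\hat{\mathfrak g}_y$ be $\mathfrak g_y$ with this average in place of $H(x)$.
6. **Output:** $\hat G=(\hat F_++\|\hat{\mathfrak g}_y\|^2)^{1/2}$.

The design points depend neither on $y$ nor on the outputs, so all runs can be made in parallel.

## 3 Complexity Analysis

### 3.1 Non-asymptotic Accuracy of NHE

**Theorem 1 (Run Complexity of NHE).** *Suppose that Assumptions 1–3 hold and $0<\varepsilon\le\Lambda$. Let $R$ be the least odd integer above $8\ln(40K)$, and set*

$$
J=\lceil\log_2(20K)\rceil,\quad \tau^2=\frac{\varepsilon^2}{1280J},\quad q=\Big\lceil\frac{320b\Lambda^2}{\tau^2}\Big\rceil,\quad q_0=\Big\lceil\frac{80\Lambda^2}{\varepsilon^2}\Big\rceil,\quad r\le\frac{\tau2^{-J/2}}{2Ld\sqrt b}.
$$

*Then NHE is $\varepsilon$-accurate for $\|\mathfrak g(x,y)\|$, and the number of runs is*

$$
q_0+2qRJ=O\big(b\Lambda^2\varepsilon^{-2}\log^3(2K)\big).
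$$

*Proof.* We first check that all block estimates are accurate, then write the error as a martingale, and finally pass from squares to norms.

**Step 1: Control all levels at once.** We have $\mathbb P(S_J\ne\emptyset)\le K2^{-J}\le1/20$. The sequence $2^\ell V(S_\ell)$ is a nonnegative martingale with mean at most $\Lambda^2$. By the maximal inequality, it stays at most $20\Lambda^2$ with probability at least $19/20$.

At any level where this bound holds, Lemma 1 applies conditionally on $S_\ell$ with $t=\tau_\ell$. Since $\sum_\ell\mathbb E|S_\ell|\le2K$, the probability that (4) fails at some such level is at most $2Ke^{-R/8}\le1/20$. Put $e_{k,\ell}=a_k^2-\hat a_{k,\ell}^2$. With probability at least $17/20$,

$$
S_J=\emptyset\quad\text{and}\quad0\le e_{k,\ell}\le4\tau_\ell a_k\ \text{ for all }0\le\ell<J,\ k\in S_\ell. \tag{5}
$$

**Step 2: Write the error as a martingale.** For $k\in S_\ell$, let $s_{k,\ell}=1$ if $k\in S_{\ell+1}$ and $s_{k,\ell}=-1$ otherwise. Let $\tilde e_{k,\ell}$ be $e_{k,\ell}$ clipped to $[0,4\tau_\ell a_k]$. Substitute $\hat a_{k,\ell}^2-\hat a_{k,\ell-1}^2=e_{k,\ell-1}-e_{k,\ell}$ in $\hat F$ and collect terms. On the event (5), this gives

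$$
\hat F-\|\mathfrak g_x\|^2=\mathcal M:=\sum_{\ell=0}^{J-1}2^\ell\sum_{k\in S_\ell}s_{k,\ell}\,\tilde e_{k,\ell}.
$$

Given the sets and runs up to level $\ell$, the $s_{k,\ell}$ are independent uniform signs. All cross terms in $\mathbb E\mathcal M^2$ therefore vanish. Since $\mathbb P(k\in S_\ell)=2^{-\ell}$,

$$
\mathbb E\mathcal M^2\le\sum_{\ell=0}^{J-1}4^\ell\sum_k2^{-\ell}\cdot16\tau_\ell^2a_k^2=16J\tau^2\|\mathfrak g_x\|^2=\frac{\varepsilon^2\|\mathfrak g_x\|^2}{80}.
$$

Thus $|\mathcal M|\le\varepsilon\|\mathfrak g_x\|/2$ with probability at least $19/20$.

**Step 3: Combine the primal and dual parts.** If this bound and (5) hold, then $|\hat F_+^{1/2}-\|\mathfrak g_x\||\le\varepsilon/2$. This includes the case $\mathfrak g_x=0$, in which $\hat F=0$. Projections are nonexpansive, so $\mathbb E\|\hat{\mathfrak g}_y-\mathfrak g_y\|^2\le\Lambda^2/q_0$. Hence $\|\hat{\mathfrak g}_y-\mathfrak g_y\|\le\varepsilon/2$ with probability at least $19/20$. The failure probabilities sum to $1/4$, and the triangle inequality completes the proof. $\square$

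**Corollary 1.** *Under the same assumptions, with $m\ge1$, there is an $\varepsilon$-accurate procedure for $G_*(x)$ that uses $O\big(mb\Lambda^2\varepsilon^{-2}\log^3(2K)\log(3\Lambda/\varepsilon)\big)$ runs.*

*Proof.* Divide each side of $\mathcal Y$ into $\lceil\Lambda/\varepsilon\rceil$ equal parts. The grid has at most $(3\Lambda/\varepsilon)^m$ points. Every $y\in\mathcal Y$ has a grid point $y'$ with $y-y'\in\frac{\varepsilon}{2\Lambda}(\mathcal Y-\mathcal Y)$. Since $\nabla_xh(x,\cdot)$ is affine and bounded by $\Lambda$ on $\mathcal Y$, we get $\|\mathfrak g_x(x,y)-\mathfrak g_x(x,y')\|\le\varepsilon$.

The same runs serve every grid point. The medians of $O(m\log(3\Lambda/\varepsilon))$ repetitions of $\hat F_+^{1/2}$ are therefore within $\varepsilon/2$ at all grid points with probability at least $4/5$. The dual estimate in Step 3 is accurate for all $y$ simultaneously. We thus know $\|\mathfrak g(x,\cdot)\|$ uniformly to within $2\varepsilon$. Minimize over $y$ and replace $\varepsilon$ by $\varepsilon/2$. $\square$

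Corollary 1 counts runs only. Its computing time is exponential in $m$.

### 3.2 Lower Bounds

The factor $\Lambda^2\varepsilon^{-2}$ is necessary already at the center of the cube $[-\gamma\Lambda,\gamma\Lambda]^d$. For $\varepsilon\le\Lambda/4$, take $m=0$ and $h_0(x;\xi)=(\theta+\xi)x_1$, with $\xi\sim\mathcal N(0,\Lambda^2/4)$ and $\theta\in\{0,3\varepsilon\}$. Each seed reveals at most $\theta+\xi$, so Pinsker's inequality forces $\Omega(\Lambda^2\varepsilon^{-2})$ runs.

For the other bounds, we construct two distributions on instances. With probability $1-o(1)$ as $d\to\infty$, the instance satisfies the assumptions and has measure $0$ under the first distribution and at least $3\varepsilon$ under the second. An $\varepsilon$-accurate procedure then makes the two laws of its transcript differ by at least $1/2-o(1)$ in total variation. By conditioning on its internal randomness, it suffices to rule this out for deterministic procedures with $N$ runs.

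Both constructions reduce to a *linear experiment* on an unknown $w\in\mathbb R^d$:

$$
o_t=\langle u_t,w\rangle+\omega_t,\qquad t=1,\dots,N. \tag{6}
$$

Here the $\omega_t$ are independent standard normals, and $u_t$ is a function of $o_1,\dots,o_{t-1}$. Let $U=U(o)$ be the matrix with rows $u_t^\top$, and put $p=\lceil\ln d\rceil$. The lemmas of this subsection are proved in Appendix A.

**Lemma 2.** *There are probability measures $\nu_0$ on $[0,1]$ and $\nu_1$ on $[-1,1]$ whose first $p$ moments agree and for which $\nu_1(\{-p^{-2}\})\ge0.4$.*

**Lemma 3.** *In (6), let $w=\theta+\zeta$, where $\zeta$ is Gaussian with covariance $\Sigma\succeq0$ and is independent of $\theta$. Let $Q_i$ be the law of $o$ when the first $n\le d$ coordinates of $\theta$ are independent with law $\nu_i$ and the others are zero. Suppose that, for every transcript, all diagonal entries of $U^\top(I+U\Sigma U^\top)^{-1}U$ are at most $1$. Then $\mathrm{TV}(Q_0,Q_1)\le d/\sqrt{p!}=o(1)$.*

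**Theorem 2 (Independent Randomness).** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$ and $\varepsilon\le\Lambda/\ln^3d$, and consider instances on $\mathcal X=[0,\gamma\Lambda]^d$ with $m=0$ and output variance at most $\bar\sigma^2$. With independent randomness, every $\varepsilon$-accurate procedure for $\|\mathfrak g\|$ at $x=0$ needs at least*

$$
c\,\frac{d^2L^2\bar\sigma^2}{\varepsilon^4\ln^8d}
$$

*runs.*

*Proof.* Put $a=6\varepsilon p^2/(L\sqrt d)$. For $\theta\in[-1,1]^d$ and $\xi\sim\mathcal N(0,1)$, let

$$
h_0(x;\xi)=La^2\sum_{i=1}^d\theta_i\sin(x_i/a)+\bar\sigma\xi .
$$

Every sample gradient is $L$-Lipschitz and has norm at most $6\varepsilon p^2$, which is at most $\Lambda$ for large $d$. At the origin, $\|\mathfrak g\|=La\|\theta_-\|$. This is zero when $\theta\sim\nu_0^{\otimes d}$. When $\theta\sim\nu_1^{\otimes d}$, at least $d/4$ coordinates equal $-p^{-2}$ with probability $1-o(1)$, and then $\|\mathfrak g\|\ge3\varepsilon$.

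Dividing the outputs by $\bar\sigma$ gives (6) with $w=\theta$ and $|u_{t,i}|\le La^2/\bar\sigma$. If

$$
N\le\frac{\bar\sigma^2}{L^2a^4}=\frac{d^2L^2\bar\sigma^2}{6^4\varepsilon^4p^8},
$$

then Lemma 3 applies with $\zeta=0$, and the transcript laws are $o(1)$ apart. $\square$

The plug-in estimator matches this bound up to the logarithm. Take $z\sim\mathcal N(0,I/d)$ and independent seeds $\xi,\xi'$, and suppose that $\operatorname{Var}h(\cdot,y;\xi)\le\bar\sigma^2$. The estimator $\frac dr(h(x+rz,y;\xi)-h(x,y;\xi'))z$ has mean $\mathbb E\nabla_xh(x+rz,y)$, so its bias is at most $Lr$. By Taylor expansion, its second moment is $O(d^2\bar\sigma^2/r^2+d\Lambda^2+d^2L^2r^2)$; compare Proposition 1 of Jin et al. With $r=\varepsilon/(4L)$, an average of $O(d^2L^2\bar\sigma^2\varepsilon^{-4})$ copies suffices whenever $\varepsilon\le\min\{\Lambda,L\bar\sigma/\Lambda\}$.

We next keep CRNs and remove either the product structure or the multiplier.

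**Theorem 3 (Coupled Variables or Missing Multipliers).** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$ and $\varepsilon\le\Lambda/\ln^3d$. Even with CRNs, at least*

$$
c\,\frac{d\Lambda^2}{\varepsilon^2\ln^5d}
$$

*runs are needed to be $\varepsilon$-accurate for either of the following:*

*(a) $\|\mathfrak g\|$ at $x=0$, where $m=0$ and $\mathcal X$ is a cube intersected with $d$ known half-spaces;*

*(b) $G_*(0)$, where $\mathcal X$ is a cube, $\mathcal Y=[0,1]^d$, and there are $m=d$ known linear constraints.*

*Proof.* We choose a subspace, build the instances, and reduce them to (6). We then show that a procedure cannot isolate any coordinate without first learning much about a random mask.

**Step 1: Choose a subspace.** Put $\alpha=1/100$. The next lemma combines a splitting in the style of Kashin (1977) with a stable form of nonnegative sparse recovery (Donoho and Tanner, 2005).

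**Lemma 4.** *For large $d$, there is a subspace $W\subset\mathbb R^d$, with orthogonal projector $\Pi$, such that:*

*(i) $\|u\|_1\ge\alpha\sqrt d\,\|u\|$ for all $u\in W$;*

*(ii) every $w$ with at most $\alpha^2d/4$ nonzero entries satisfies*

$$
D(w):=\min_{w'\ge0}\|\Pi(w-w')\|\ge\|w_-\|/201 .
$$

**Step 2: Build the instances.** Put $\pi_0=\alpha^2/12$, $n=\lfloor\pi_0d\rfloor$ and $\beta=2\sqrt{\ln d}$. Let $M$ be the absolute constant of Lemma 5 below, and put $B=1+2M\beta$. Under hypothesis $i\in\{0,1\}$, draw $\theta$ as in Lemma 3. Independently, let the *mask* $A$ contain each coordinate independently with probability $\pi_0$, and draw $Z\sim\mathcal N(0,I)$. Set

$$
w=\theta+\zeta,\qquad\zeta_j=M(\beta+Z_j)\mathbf 1\{j\in A\}.
$$

With probability $1-o(1)$, we have $\|Z\|_\infty<\beta$ and $|A|\le2\pi_0d$. Then $\|w\|_\infty<B$, and $w$ has at most $\alpha^2d/4$ nonzero entries. Under hypothesis 0 we also have $w\ge0$. Under hypothesis 1, at least $n/4$ entries of $w$ equal $-p^{-2}$ with probability $1-o(1)$. Lemma 4 then gives $D(w)\ge c_0\sqrt d/p^2$ for an absolute constant $c_0>0$.

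Put $\rho=3\varepsilon p^2/(c_0\sqrt d)$ and $\sigma^2=\Lambda^2/(16d)$, and define

$$
h_0(x;\xi)=\langle\rho\Pi w+\xi,x\rangle,\qquad\xi\sim\mathcal N(0,\sigma^2I).
$$

Let $\mathcal Q=[-\gamma\Lambda,\gamma\Lambda]^d$ and $\mathcal C=\{x:\Pi x\ge0\}$. For (a), take $\mathcal X=\mathcal Q\cap\mathcal C$. For (b), take $\mathcal X=\mathcal Q$ and $H(x;\xi)=-\rho B\Pi x$. In both cases, for large $d$,

$$
\|\nabla_xh\|\le2\rho B\sqrt d=O(\varepsilon\ln^{5/2}d)\le\Lambda/2 .
$$

So the assumptions hold, and the cube does not affect the projection at $x=0$.

In (a), the polar cone of $\mathcal C$ is $-\Pi\mathbb R^d_+$, so Moreau's decomposition gives $\|\mathfrak g\|=\rho D(w)$. In (b), $H(0)=0$ and $\|\mathfrak g(0,y)\|=\rho\|\Pi(w-By)\|$. This is always at least $\rho D(w)$, and it vanishes at $y=w/B$ when $w\ge0$. In both cases, with probability $1-o(1)$, the quantity to be estimated is $0$ under hypothesis 0 and at least $3\varepsilon$ under hypothesis 1.

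**Step 3: Reduce to a linear experiment.** Sample paths are linear. We may therefore replace each query by its normalized component $z_t$ orthogonal to the earlier queries with the same seed, taking $z_t=0$ if this component vanishes. For $z_t\ne0$, the noise $\langle\xi,z_t\rangle$ is $\mathcal N(0,\sigma^2)$ given $w$ and the past. Dividing by $\sigma$ gives (6) with $u_t=\rho\Pi z_t/\sigma\in W$. If $N\le cd\Lambda^2/(\varepsilon^2\ln^5d)$, then

$$
\|U\|_F^2\le N\rho^2/\sigma^2\le Ccd/\ln d \tag{7}
$$

for an absolute constant $C$.

**Step 4: Show that the mask stays effective.** Given $A$, the vector $\zeta$ is Gaussian with covariance $\Sigma_A=M^2\operatorname{diag}(\mathbf 1_A)$. Say that $A$ *masks* $U$ if $UU^\top\preceq I+U\Sigma_AU^\top$. This implies the diagonal condition of Lemma 3. The property is preserved when rows of $U$ are deleted or zero rows are added.

**Lemma 5.** *There are absolute constants $M,c_1>0$ such that every fixed $U$ with rows in $W$ and $\|U\|_F^2\le c_1d$ is masked by $A$ with probability at least $1-e^{-c_1d}$.*

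Our matrix $U$ depends on $A$ through the observations. The following lemma limits this dependence.

**Lemma 6.** *In (6), suppose that $\|U\|_F^2\le E$ for every transcript and that $\mathbb Ee^{\langle v,w-\mathbb Ew\rangle}\le e^{s^2\|v\|^2/2}$ for all $v$. Then $I(w;o)\le2s^2E$.*

Our $w$ has independent coordinates. Integrating out $Z$ and applying Hoeffding's lemma shows that $s^2=M^2+(1+M\beta/2)^2=O(\ln d)$ is admissible. By (7) and data processing, $I(A;o)\le C'cd$ under either hypothesis, with $C'$ absolute.

Let $\mathcal B$ be the event that $A$ does not mask $U(o)$. If $A$ and $o$ were independent, Lemma 5 would bound its probability by $e^{-c_1d}$. Data processing for the indicator of $\mathcal B$ therefore gives

$$
\mathbb P(\mathcal B)\le\frac{I(A;o)+\ln2}{c_1d}\le\frac1{20}
$$

under either hypothesis, once $c$ is small and $d$ is large.

**Step 5: Compare the transcripts.** For each fixed $A$, modify the experiment as follows. Follow the original as long as the next row leaves the matrix masked by $A$, and use zero rows from then on. By Lemma 3, the two laws of the modified transcript are $o(1)$ apart, uniformly in $A$. The law of $A$ is the same under both hypotheses, and the modified and original transcripts agree outside $\mathcal B$. The original laws are thus at most $1/10+o(1)$ apart, which rules out $\varepsilon$-accuracy. $\square$

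Adding variables on which nothing depends turns (a) into the lower bound $\tilde\Omega(b\Lambda^2\varepsilon^{-2})$ for product sets. It turns (b) into $\tilde\Omega(m\Lambda^2\varepsilon^{-2})$ for $m\le d$. For $b$ or $m$ below $d_0$, the two-point bound applies. This completes the table.

### 3.3 Interpretation and Implications

**Cost of checking MGS.** With the parameters that give its best rate, one iteration of MGS uses order $(d+m)/\varepsilon$ runs when the target is $\|\mathfrak g\|\le\varepsilon$. On a box, with the other constants fixed, NHE costs less than this single iteration once $d/\log^3d$ is large compared with $1/\varepsilon$.

**Effect of CRNs.** Jin et al. describe the benefit of CRNs in their search bound as a constant factor. For certification on a box, Theorems 1 and 2 show a factor of $d^2\varepsilon^{-2}$, up to logarithms. With independent seeds, the output noise does not shrink when fewer variables are perturbed.

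**The KKT gap.** Jin et al. also use the gap $\|\mathfrak g_x\|+\max_j[h_j(x)]_++\max_jy_j|h_j(x)|$. Its last two terms together are $(1+\|y\|_\infty)$-Lipschitz in $H(x)$. NHE therefore estimates it after $q_0$ is multiplied by $(1+\|y\|_\infty)^2$. The lower bounds also apply, since the gap equals $\|\mathfrak g\|$ at the points tested.

**Role of the assumptions.** Theorem 1 uses $L$ only to choose $r$. Suppose instead that the sample paths are $\Lambda$-Lipschitz and almost surely differentiable at $x$, which allows the kinks of queuing models. The remainder in Lemma 1 then tends to zero in mean square for each of the finitely many directions $z$, so the theorem holds for all small $r$.

Theorem 3 also holds for pathwise $\Lambda$-Lipschitz functions of $x$ when $\Lambda/\varepsilon\le e^{d/5}$. Conditioning $\xi$ on $\|\xi\|\le\Lambda/2$ keeps its mean at zero and changes the transcript law by at most $Ne^{-d/2}=o(1)$.

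## 4 Conclusion

On a box, CRNs allow the stationarity of a primal-dual pair to be measured with a number of runs that is polylogarithmic in the dimension. Removing CRNs, the product structure, or the multiplier raises the cost by a polynomial factor, which we have determined in each case. The exact logarithmic factors remain open. Our constants are not optimized and we report no experiments, so the dimension at which NHE overtakes the plug-in estimator in practice is also open.

## Appendix A: Proofs of Lemmas for Theorems 2 and 3

### A.1 Proof of Lemma 2

Let $t_i=(1-\cos(i\pi/p))/2$ for $i=0,\dots,p$. Lagrange interpolation gives weights $l_i$ such that $f(-p^{-2})=\sum_il_if(t_i)$ for every polynomial $f$ of degree at most $p$. The weights sum to $1$, and $l_i$ has sign $(-1)^i$.

Apply the identity to $f(t)=T_p(1-2t)$, where $T_p$ is the Chebyshev polynomial. Since $f(t_i)=(-1)^i$ and $1+2p^{-2}\le\cosh(2/p)$,

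$$
\sum_i|l_i|=T_p(1+2p^{-2})\le\cosh2 .
$$

The positive weights therefore have sum $l\le(1+\cosh2)/2<2.5$. The probability measures

$$
\nu_0=\frac1l\sum_{l_i>0}l_i\delta_{t_i},\qquad
\nu_1=\frac1l\Big(\delta_{-p^{-2}}+\sum_{l_i<0}|l_i|\delta_{t_i}\Big)
$$

have the required properties. $\square$

### A.2 Proof of Lemma 3

We change the laws of the coordinates from $\nu_0$ to $\nu_1$ one at a time. It suffices to bound the effect of changing $\theta_j$ by $1/\sqrt{p!}$, with the other coordinates fixed.

Let $f_\vartheta$ be the density of the transcript when $\theta_j=\vartheta\in\mathbb R$. Given $w$, the density at $o$ is $(2\pi)^{-N/2}\exp(-\|o-U(o)w\|^2/2)$. Integrating over $\zeta$ with $o$ fixed gives the Gaussian density formula with covariance $I+U\Sigma U^\top$. Hence

$$
f_\vartheta(o)/f_0(o)=\exp\big(\vartheta X(o)-\vartheta^2v(o)/2\big)
$$

for some function $X$, where $v(o)\in[0,1]$ is the $j$th diagonal entry in the statement.

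Let $o\sim f_0$, and put $X'=X+\sqrt{1-v}\,Z$ with $Z$ an independent standard normal. Then

$$
\mathbb E\big[e^{\vartheta X'-\vartheta^2/2}\,\big|\,o\big]=f_\vartheta(o)/f_0(o).
$$

The right side has mean $1$ for every $\vartheta$, so $X'$ is standard normal. Put $\chi=\nu_0-\nu_1$. By Jensen's inequality, the distance between the two mixtures satisfies

$$
4\,\mathrm{TV}^2\le\mathbb E\Big(\int e^{\vartheta X'-\vartheta^2/2}\,d\chi\Big)^2
=\iint e^{\vartheta\vartheta'}d\chi\,d\chi
=\sum_{i>p}\frac1{i!}\Big(\int\vartheta^id\chi\Big)^2\le\frac4{p!}.
$$

Summing over at most $d$ coordinates proves the bound. It tends to zero because $\ln p!\sim\ln d\cdot\ln\ln d$. $\square$

### A.3 Proof of Lemma 4

The Gaussian width of $T\subset\mathbb R^d$ is $\mathbb E\sup_{u\in T}\langle Z,u\rangle$, where $Z\sim\mathcal N(0,I)$. We use the escape theorem of Gordon (1988) in the following form. If a closed subset of the unit sphere has width at most $0.99\sqrt k$, then a uniformly random subspace of codimension $k$ misses it with probability $1-o(1)$ as $k\to\infty$, uniformly over such sets.

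If $\|u\|\le1$ and $\|u\|_1\le\alpha\sqrt d$, then $\langle Z,u\rangle\le2\alpha\sqrt d+\|(|Z|-2)_+\|$. Since $\mathbb E(|Z_1|-2)_+^2<0.012$, the set of these vectors has width at most $0.13\sqrt d$. Writing $u=u_+-u_-$ shows that the unit vectors with $\|u_-\|_1\le\alpha\sqrt d$ have width at most

$$
\mathbb E\|Z_+\|+0.13\sqrt d\le0.84\sqrt d<0.99\sqrt{3d/4}.
$$

Take $W$ uniformly random of dimension $\lceil3d/4\rceil$, and apply Gordon's theorem to both $W$ and $W^\perp$. For large $d$, some $W$ satisfies (i) and also

$$
\|v_-\|_1\ge\alpha\sqrt d\,\|v\|\qquad\text{for all }v\in W^\perp .
$$

For (ii), take $w'\ge0$ and write $w'-w=u+v$ with $u\in W$ and $v\in W^\perp$. Outside the support of $w$, we have $v_i\ge-u_i$. Applying Cauchy–Schwarz on the support and on its complement gives

$$
\alpha\sqrt d\,\|v\|\le\|v_-\|_1\le\frac{\alpha\sqrt d}2\|v\|+\sqrt d\,\|u\| .
$$

Thus $\|v\|\le200\|u\|$, and $\|w_-\|\le\|w'-w\|\le201\|u\|=201\|\Pi(w'-w)\|$. $\square$

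### A.4 Proof of Lemma 5

Let $u\in W$ be a unit vector. Its entries of size below $\alpha/(2\sqrt d)$ contribute at most $\alpha\sqrt d/2$ to $\|u\|_1$. By Lemma 4(i) and Cauchy–Schwarz, there are at least $\alpha^2d/4$ other entries.

Put $c'=\pi_0\alpha^2/32$. By the Chernoff bound, $A$ contains at least $\pi_0\alpha^2d/8$ of these entries with probability at least $1-e^{-c'd}$. In that case $\|u_A\|\ge2\eta$, where $\eta=\frac12\alpha^2\sqrt{\pi_0/32}$.

Let $W'\subset W$ be spanned by the right singular vectors of $U$ with singular values above $\eta/4$. Its dimension is at most $16c_1d/\eta^2$, and its unit sphere has an $\eta$-net of size at most $(3/\eta)^{\dim W'}$. Choose $c_1$ so that $16c_1\eta^{-2}\ln(3/\eta)+c_1\le c'$. A union bound shows that, with probability at least $1-e^{-c_1d}$,

$$
\|u_A\|\ge\eta\|u\|\qquad\text{for all }u\in W'.
$$

On this event, take any $v\in\mathbb R^N$ and write $U^\top v=u'+u''$, where $u'\in W'$ and $\|u''\|\le\eta\|v\|/4$. Then

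$$
\|U^\top v\|\le\frac{\|u'_A\|}{\eta}+\|u''\|\le\frac{\|(U^\top v)_A\|+2\|u''\|}{\eta}\le\frac{\|(U^\top v)_A\|}{\eta}+\frac{\|v\|}2 .
$$

With $M=2/\eta$, squaring gives $\|U^\top v\|^2\le\|v\|^2+M^2\|(U^\top v)_A\|^2$. Thus $A$ masks $U$. $\square$

### A.5 Proof of Lemma 6

Subtracting $\langle u_t,\mathbb Ew\rangle$ from each observation, we may assume that $\mathbb Ew=0$. Let $f(o\mid w)$ be the conditional density of the transcript. For every density $f_*$,

$$
I(w;o)\le\mathbb E\ln\frac{f(o\mid w)}{f_*(o)} .
$$

The choice $f_*=f(\cdot\mid0)$ gives $I(w;o)\le E\,\mathbb E\|w\|^2/2<\infty$.

Now let $f_*$ be the density of $o$ under the prior $\mathcal N(0,2s^2I)$. Under this prior, the posterior is Gaussian with precision $(2s^2)^{-1}I+U^\top U$ and some mean $\bar w=\bar w(o)$. By Bayes' rule, $f(o\mid w)/f_*(o)$ is the ratio of this posterior density to the prior density at $w$. Therefore

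$$
\ln\frac{f(o\mid w)}{f_*(o)}\le\frac12\ln\det(I+2s^2U^\top U)+\frac{\|w\|^2-\|w-\bar w\|^2}{4s^2}\le s^2E+\frac\Psi2,
$$

where $\Psi=(\langle w,\bar w\rangle-\|\bar w\|^2/2)/s^2$.

If $w$ and $o$ were independent, the moment assumption would give $\mathbb Ee^\Psi\le1$. The Donsker–Varadhan inequality, used as in Russo and Zou (2016), then gives $\mathbb E\Psi\le I(w;o)$ under the true joint law. Hence $I(w;o)\le s^2E+I(w;o)/2$, which proves the lemma. $\square$
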